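# A Short Proof of Manifold Reconstruction from (ε, δ)-Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the reconstruction theorem of Cheng, Dey and Ramos. Let $S$ be an $(\varepsilon,\delta)$-sampling of a compact smooth manifold $\mathcal M\subset\mathbb R^d$ without boundary, where $\varepsilon/\delta$ is at most a given constant and $\varepsilon$ is sufficiently small. Then $S$ can be weighted so that its restricted Delaunay complex is homeomorphic to $\mathcal M$ and close to it in position and in normals. For fixed $d$, the weights and the complex are computed from the $n$ samples in $O(n\log n)$ arithmetic operations. The proof needs no slivers or other measure of simplex shape, and no general triangulation criterion. The algorithm estimates neither tangent spaces nor the dimension.

## 1 Introduction

Measured and simulated data often have few degrees of freedom, and so lie on a submanifold of the space in which they are recorded. Manifold reconstruction asks for a simplicial complex on the data points that has the topology of this unknown manifold and nearly its geometry.

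For curves and surfaces, provably correct algorithms go back to Amenta, Bern and Eppstein [2] and Amenta and Bern [1]. In these cases the Delaunay complex of a dense generic sample, restricted to the manifold, is a triangulation, and the required density is still being improved [19, 21]. In higher dimensions, density alone does not suffice [11, 20]. Cheng, Dey and Ramos [14] solved the general problem by weighting the samples. They extend sliver exudation [13] by induction on the dimension, bound the circumradii and normals of the surviving simplices, and verify the closed ball property of Edelsbrunner and Shah [16].

Later work uses witness complexes [8, 11] or the tangential Delaunay complex [5, 10], supported by a stability theory for protected simplices [6] and by local triangulation criteria [7, 9]. The most direct homeomorphism argument we know is that of Attali and Lieutier [3]. Its hypotheses are deduced from bounds on heights, angles and protection, which are in turn obtained by moving the samples. All these approaches bound the shape of simplices and then carry that bound through further perturbation estimates.

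In this paper we prove the theorem of [14] without that chain of estimates. The argument has three steps.

1. When $k+2$ nearby samples of a $k$-manifold are almost tied in weighted distance, an explicit affine function of their weights almost vanishes. One greedy pass keeps all these functions away from zero.
2. Consequently, on a tangent disk, no $k+2$ Voronoi cells meet, even when the weights vary in a small cube. The cube is connected, so the combinatorics of the diagram near the center of the disk is constant on it.
3. Moving off the tangent disk, to the manifold or into the nearby ambient space, has the same effect as changing the weights within that cube.

Thus the restricted complex agrees locally with a weighted Delaunay triangulation of a flat space. The homeomorphism, the normal bound and the algorithm all follow from this. Beyond elementary geometry and topology, we use three outside results: Federer's inequality (2.2), Brouwer's fixed point theorem, and an algorithm for all nearest neighbors. The theorem is as follows; its terms are defined in Section 2.

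**THEOREM 1.1.** *Fix $d\ge2$, $\rho\ge1$ and $0<\omega\le1/2$. There are constants $\varepsilon_0>0$ and $C$, depending only on $d,\rho,\omega$, with the following property. Let $\mathcal M\subset\mathbb R^d$ be a compact smooth $k$-manifold without boundary, $1\le k<d$, with positive local feature size $f$ and nearest point map $\mu$. Let $S$ be an $(\varepsilon,\delta)$-sampling of $\mathcal M$ with $n$ points, where $\varepsilon\le\varepsilon_0$ and $\varepsilon/\delta\le\rho$. Then there is a weight assignment $\widehat S$ with weight property $[\omega]$ for which $K=\mathrm{Del}_{\mathcal M}\widehat S$ satisfies the following.*

(i) *$K$ is a simplicial complex embedded in $\mathbb R^d$ with vertex set $S$, and $\mu:|K|\to\mathcal M$ is a homeomorphism.*

(ii) *$\|a-\mu(a)\|\le18\varepsilon^2f(\mu(a))$ for every $a\in|K|$.*

(iii) *If $a$ lies in a simplex $\sigma$ of $K$, then every normal of $\mathcal M$ at $\mu(a)$ is within angle $C\varepsilon$ of a normal of $\sigma$.*

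(iv) *Given only $S$, $\rho$ and $\omega$, a deterministic algorithm computes $\widehat S$ and $K$ in $O(n\log n)$ time on a real RAM.*

As in the $O(n\log n)$ algorithm of [14], the bound on $\varepsilon/\delta$ is a known constant, and the required density is far from practical. We do not obtain the better dependence on $d$ of [8, 10] or the tolerance to noise of [3].

Several ideas come from earlier work. Choosing weights one at a time outside forbidden intervals is the method of [13, 14]. The principle that quantitative genericity yields stability and good simplices is due to Boissonnat, Dyer and Ghosh [6]. With Oudot [8], they achieved such genericity by weights and reconstructed without tangent spaces. Slicing the Voronoi diagram by tangent spaces underlies [10]. Using the tangent space at every point of $\mathcal M$ to examine the fibers of $\mu$ is the idea of [3]. Our output rule is that of a weighted alpha complex [15], with a radius that varies from point to point. What we add is the weight selection of Sections 5–6, which ignores the shape of simplices, and the arguments of Sections 7–9, which take the place of the shape estimates.

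**Contents.** Section 2 fixes notation and Section 3 states the algorithm. Sections 4–6 choose the weights and exclude ties. Section 7 proves stability, and Section 8 identifies the output with $K$. Sections 9 and 10 treat normals and topology. Section 11 records two variants.

## 2 Definitions and Preliminaries

**Weighted Points.** We write $B(y,r)$ for a closed ball. For a point $p$ of the finite set $S\subset\mathbb R^d$, let $N(p)$ be its distance to $S\setminus\{p\}$. A weight assignment $\widehat S$ gives each $p$ a number $w_p$, the square of the radius used in [14]. It has *weight property* $[\omega]$ if $0\le w_p\le\omega^2N(p)^2$ for all $p$. The weighted distance is $\pi_p(y)=\|y-p\|^2-w_p$. Each difference $\pi_p-\pi_q$ is an affine function, and

$$\pi_q(y)-\pi_q(u)=\|y\|^2-\|u\|^2-2\langle y-u,q\rangle. \tag{2.1}$$

**Voronoi Faces and the Restricted Complex.** For a perturbation $e\in\mathbb R^S$, let $W_e(y)$ be the set of all $q\in S$ that minimize $\pi_q(y)+e_q$. Put $W(y)=W_0(y)$. The Voronoi face of a nonempty set $\sigma\subseteq S$ is the convex polyhedron $V_\sigma=\{y:\sigma\subseteq W(y)\}$. The restricted Delaunay complex is

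$$K=\mathrm{Del}_{\mathcal M}\widehat S=\{\sigma: V_\sigma\cap\mathcal M\ne\emptyset\}.$$

We identify simplices with their vertex sets, and write $|K|$ for the union of their convex hulls. General position is not assumed.

**Sampled Manifold.** The medial axis is the closure of the set of points with more than one nearest point on $\mathcal M$. Off the medial axis, the nearest point $\mu(y)$ depends continuously on $y$, and $y-\mu(y)$ is normal to $\mathcal M$ at $\mu(y)$. The local feature size $f(x)$ is the distance from $x\in\mathcal M$ to the medial axis, so $f$ is 1-Lipschitz. If $\mathcal T_x$ is the affine tangent space at $x$, Federer's inequality [17, Theorem 4.8(7)] gives

$$\operatorname{dist}(y,\mathcal T_x)\le\frac{\|y-x\|^2}{2f(x)}\qquad(x,y\in\mathcal M). \tag{2.2}$$

**Sampling.** A set $S\subset\mathcal M$ is an *$(\varepsilon,\delta)$-sampling* if $\operatorname{dist}(x,S)\le\varepsilon f(x)$ for all $x\in\mathcal M$ and $N(p)\ge\delta f(p)$ for all $p\in S$. Put $h=\varepsilon f$. Under the hypotheses of the theorem, $h$ is $\varepsilon$-Lipschitz, $\operatorname{dist}(x,S)\le h(x)$, and $N(p)\ge h(p)/\rho$.

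**Constants.** We set

$$R=30\rho,\qquad m=\lceil13\rho\rceil^{2d},\qquad \Delta=m^d,\qquad c=(4\Delta+1)^{-(d+1)},$$

$$\eta=\frac{c\,\omega^2}{4(d+1)\rho^2},\qquad \varepsilon_0=\frac{\eta}{100R^3},$$

and assume $\varepsilon\le\varepsilon_0$ throughout. Only Lemmas 4 and 6 need $\varepsilon$ to be this small. Elsewhere it is enough that $\varepsilon R^2\le1/1000$ and $\eta\le1/2$.

**Frames.** The *frame at* $x\in\mathcal M$ is obtained by translating and scaling so that $x=0$ and $h(x)=1$. Weights scale as squared lengths. In a frame, the tangent space at $x$ is a linear subspace $T$, and we write $y=y'+y''$ with $y'\in T$ and $y''\perp T$. Since $f(0)=1/\varepsilon$,

$$\|y''\|\le\tfrac{\varepsilon}{2}\|y\|^2\ \text{ for } y\in\mathcal M,\qquad \tfrac67\le h\le\tfrac87\ \text{ on }\mathcal M\cap B(0,6R). \tag{2.3}$$

Each frame has a *tangent disk* and a *cube of perturbations*,

$$D=T\cap B(0,R),\qquad E=[-\eta,\eta]^S.$$

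A set $\sigma\subseteq S$ is *central* if it contains a point of norm at most 6. Statements involving $D$, $E$ or central sets refer to an arbitrary frame.

**Sampling Properties.** Estimates like the following are standard (compare [18]). We include the proof.

**LEMMA 1.**

(i) *For $u\in D$, the point $\mu(u)$ is defined, $\|\mu(u)-u\|\le\varepsilon R^2$, and $\operatorname{dist}(u,S)<3/2$.*

(ii) *$N(p)\le3h(p)$ for every $p\in S$.*

*Proof.* (i) Since $R<f(0)$, the disk misses the medial axis. Let $\gamma:[0,1]\to\mathcal M$ be the geodesic with $\gamma(0)=0$ and $\dot\gamma(0)=u$. It stays in $B(0,R)$, where $f\ge1/(2\varepsilon)$. Its acceleration is normal to $\mathcal M$. Applying (2.2) to $\gamma(s)$ and $\gamma(s+t)$ and letting $t\to0$ therefore gives $\|\ddot\gamma(s)\|\le\|u\|^2/f(\gamma(s))\le2\varepsilon R^2$. By Taylor's formula, $\|\gamma(1)-u\|\le\varepsilon R^2$. This bounds $\|\mu(u)-u\|$, and it gives $\operatorname{dist}(u,S)\le\varepsilon R^2+8/7<3/2$.

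(ii) In the frame at $p$, take $u\in D$ of norm $3/2$. By (i), a sample nearest to $u$ differs from $p$ and has norm less than 3. ∎

## 3 Algorithm

For $p\in S$, put

$$r_p=7\rho N(p),\qquad B_p=B(p,r_p),\qquad S_p=S\cap B(p,3r_p).$$

By (2.3) and Lemma 1(ii), in any frame, every sample $q\in B(0,6R)$ satisfies

$$\frac6{7\rho}\le N(q)\le\frac{24}7,\qquad 6\le r_q\le24\rho. \tag{3.1}$$

A *cluster* is a set $\sigma\subseteq S$ with $2\le|\sigma|\le d+1$ such that $\sigma\subset B_q$ for every $q\in\sigma$. The algorithm has four steps.

1. Compute $N(p)$ and $S_p$ for all $p$, and list the clusters.

2. For each cluster $\sigma$, find a best approximate affine dependence. That is, choose $p\in\sigma$ and $\lambda\in[-1,1]^\sigma$, subject to $\lambda_p=1$ and $\sum_q\lambda_q=0$, so as to minimize $\|\sum_q\lambda_qq\|$. Define an affine function of the weights by
$$L_\sigma=\sum_{q\in\sigma}\lambda_q\pi_q(p)=\sum_{q\in\sigma}\lambda_q\bigl(\|p-q\|^2-w_q\bigr).$$

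3. Choose weights with weight property $[\omega]$ such that every cluster $\sigma$, with its chosen point $p$, satisfies
$$|L_\sigma|\ge c\,\omega^2N(p)^2. \tag{3.2}$$

4. For each $p\in S$, output all $\sigma$ with $p\in\sigma\subseteq S_p$ and $|\sigma|\le d$ such that $V_\sigma$ meets $B_p$.

These conditions are invariant under translation and scaling, so they hold in every frame.

**Running Time.** In the frame at $p$, the points of $S_p$ lie in $B(0,63\rho)$ and are at least $6/(7\rho)$ apart. Comparing volumes gives $|S_p|\le(1+147\rho^2)^d\le m$. Hence each sample belongs to at most $m^d=\Delta$ clusters.

For fixed $d$ and $m$, the $m$ nearest neighbors of all $n$ points of a set in $\mathbb R^d$ can be found deterministically in $O(n\log n)$ time [12]. This implements step 1. Step 2 solves $O(n)$ convex quadratic programs of constant size, each with $O(1)$ arithmetic operations. Step 3 takes $O(n)$ time by Section 5. Section 4 shows that only the samples in $S_p$ affect the Voronoi diagram inside $B_p$. So step 4 also consists of $O(n)$ quadratic programs of constant size, each finding the distance from a point to a polyhedron. The total is $O(n\log n)$.

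**Correctness.** Section 5 shows that step 3 can be carried out. The later sections use nothing about the weights except (3.2) and the weight property. They show that the output is $K$ (Lemma 8) and that $K$ is faithful (Lemmas 9–11).

## 4 Voronoi Cell Size

We first show that small weights cannot make a distant sample the nearest one.

**LEMMA 2.** *Assume weight property $[\omega]$. For all $y\in\mathbb R^d$, $e\in\mathbb R^S$ and $q\in W_e(y)$,*

$$\|y-q\|^2\le3\operatorname{dist}(y,S)^2+4\|e\|_\infty.$$

*Proof.* Let $p$ be a sample nearest to $y$, and put $t=\|y-p\|$ and $s=\|y-q\|$. We may assume $q\ne p$. Then $w_q\le\|p-q\|^2/4\le(s^2+t^2)/2$. Since $\pi_q(y)+e_q\le\pi_p(y)+e_p$, we get $s^2\le t^2+(s^2+t^2)/2+2\|e\|_\infty$, which rearranges to the claim. ∎

For $y\in B_p$ this gives $W(y)\subseteq S_p$, as used in Section 3. Together with Lemma 1(i), it also gives

$$\|u-q\|<3\qquad\text{whenever } u\in D,\ e\in E,\ q\in W_e(u). \tag{4.1}$$

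## 5 Weight Selection

We fix the weights one at a time. The last weight to be fixed in a cluster may have a tiny coefficient in $L_\sigma$, and then it cannot move $L_\sigma$ away from zero. We therefore give that task to a variable whose coefficient is not too small and dominates all the later ones.

**LEMMA 3.** *Consider a family of nonconstant affine functions of $t_1,\dots,t_n$. Suppose that each function involves at most $\ell$ variables and each variable occurs in at most $\Delta$ functions. Let $\|L\|$ be the largest absolute value of the coefficient of a variable in $L$. Then some $t\in[0,1]^n$ satisfies*

$$|L(t)|\ge(4\Delta+1)^{-\ell}\|L\|$$

*for every $L$ in the family. For fixed $\ell$ and $\Delta$, it can be found in $O(n)$ time.*

*Proof.* Let $A=4\Delta+1$. Write $L=a_0+a_1t_{i_1}+\dots+a_st_{i_s}$ with $i_1<\dots<i_s$ and $s\le\ell$. Choose $j\ge1$ maximizing $|a_j|A^j$, and call $t_{i_j}$ the *pivot* of $L$. Since $|a_l|\le A^{j-l}|a_j|$ for all $l\ge1$,

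$$\|L\|\le A^{\ell-1}|a_j|,\qquad \sum_{l>j}|a_l|\le\frac{|a_j|}{4\Delta}.$$

Fix $t_1,t_2,\dots$ in order. On reaching $t_i$, consider each function with pivot $t_i$, and drop its terms after the pivot. What remains is a nonconstant affine function of $t_i$ alone, so it has one root. There are at most $\Delta$ such roots. Each is at distance less than $1/(2\Delta)$ from at most one of the $\Delta+1$ numbers $0,1/\Delta,\dots,1$. Set $t_i$ to one of these numbers that is at distance at least $1/(2\Delta)$ from every root.

At the end, restoring the dropped terms gives

$$|L(t)|\ge\frac{|a_j|}{2\Delta}-\frac{|a_j|}{4\Delta}=\frac{|a_j|}{4\Delta}\ge A^{-\ell}\|L\|.\qquad∎$$

To carry out step 3, substitute $w_q=\omega^2N(q)^2t_q$. Since $\lambda_p=1$, we have $\|L_\sigma\|\ge\omega^2N(p)^2$. Lemma 3 with $\ell=d+1$ then gives (3.2) and the weight property. These weights are fixed from now on.

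## 6 Excluding Ties

Next we show that no $k+2$ cells meet on a tangent disk, even after a perturbation.

**LEMMA 4.** *$|W_e(u)|\le k+1$ for all $u\in D$ and $e\in E$.*

*Proof.* Suppose $\sigma\subseteq W_e(u)$ has $k+2$ points. By (4.1), they lie in $B(0,2R)$ and are less than 6 apart. So $\sigma$ is a cluster by (3.1). Let $p$ and $\lambda$ be its data from step 2.

The $k+2$ projections $q'$, $q\in\sigma$, have an affine dependence because $\dim T=k$. Divide it by an entry of largest absolute value. The result is a candidate in step 2, and $\|q''\|\le2\varepsilon R^2$ by (2.3). The minimality of $\lambda$ therefore gives

$$\Bigl\|\sum_q\lambda_qq\Bigr\|\le2(d+1)\varepsilon R^2.$$

The numbers $\pi_q(u)+e_q$, $q\in\sigma$, are equal, and $\sum_q\lambda_q=0$. By (2.1),

$$0=\sum_q\lambda_q\bigl(\pi_q(u)+e_q\bigr)=L_\sigma-2\Bigl\langle u-p,\sum_q\lambda_qq\Bigr\rangle+\sum_q\lambda_qe_q.$$

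Using $\|u-p\|<3$ and then (3.1), we obtain

$$|L_\sigma|\le(d+1)(12\varepsilon R^2+\eta)<2(d+1)\eta=\frac{c\,\omega^2}{2\rho^2}<c\,\omega^2N(p)^2.$$

This contradicts (3.2). ∎

## 7 Stability

A Voronoi vertex in the interior of the disk can disappear only when an additional cell reaches it. Lemma 4 rules this out, so a central simplex that occurs for one perturbation occurs for all of them.

**LEMMA 5.** *Let $\sigma$ be central, and suppose $\sigma\subseteq W_{e_0}(u)$ for some $e_0\in E$ and $u\in D$. Then there are a set $\tau\supseteq\sigma$ of $k+1$ samples, whose projections form an affine basis of $T$, and an affine map $z:E\to D$, such that*

$$W_e(z(e))=\tau\qquad\text{for all } e\in E.$$

*Proof.* Since $\sigma$ is central, (4.1) shows that

$$v\in D,\ \ e\in E,\ \ \sigma\subseteq W_e(v)\quad\Longrightarrow\quad\|v\|<9<R. \tag{7.1}$$

Thus the convex polyhedron $P=\{v\in T:\sigma\subseteq W_{e_0}(v)\}$ meets $D$ but misses its boundary sphere. So $P\subset D$, and $P$ has a vertex $v$. Put $\tau=W_{e_0}(v)$.

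The projections of $\tau$ affinely span $T$. Otherwise some nonzero $\xi\in T$ has $\langle\xi,q\rangle$ constant on $\tau$. By (2.1), the points of $\tau$ then remain tied at $v\pm t\xi$, and for small $t$ all other samples remain strictly farther. So $v\pm t\xi\in P$, which is impossible at a vertex.

Lemma 4 now shows that $|\tau|=k+1$, so the projections form an affine basis. For any $e$, requiring $\pi_q(z)+e_q$ to be the same for all $q\in\tau$ is therefore a nonsingular system of $k$ linear equations in $z\in T$. Its solution $z(e)$ is affine in $e$. The set

$$G=\{e\in E:\ z(e)\in D\text{ and }\tau\subseteq W_e(z(e))\}$$

is closed and contains $e_0$. If $e\in G$, then $\|z(e)\|<R$ by (7.1). Also $W_e(z(e))=\tau$ by Lemma 4, so all other samples are strictly farther. These strict inequalities persist near $e$. Hence $G$ is also open in $E$. Since $E$ is connected, $G=E$. ∎

## 8 Algorithm Output

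The next lemma converts a displacement off the tangent disk into a perturbation. Let $Q=S\cap B(0,6R)$. Define $e(u,y)\in\mathbb R^S$, continuously in $u$ and $y$, by

$$e(u,y)_q=2\langle u-y,q\rangle\ \text{ for } q\in Q,\qquad e(u,y)_q=0\ \text{ for } q\notin Q.$$

**LEMMA 6.** *Suppose $u\in D$, $\|y\|\le2R$ and $\|y'-u\|\le\varepsilon R^2$. Then $e=e(u,y)$ lies in $E$, and $W(y)=W_e(u)$.*

*Proof.* For $q\in Q$ we have $e_q=2\langle u-y',q\rangle-2\langle y'',q''\rangle$. By (2.3), $|e_q|\le12\varepsilon R^3+72\varepsilon R^3\le\eta$. So $e\in E$, and $W_e(u)\subseteq Q$ by (4.1).

Since $\operatorname{dist}(y,S)\le2R+1$, Lemma 2 puts $W(y)$ within distance $4R$ of $y$. So $W(y)\subseteq Q$ as well. By (2.1), the functions $q\mapsto\pi_q(y)$ and $q\mapsto\pi_q(u)+e_q$ differ by a constant on $Q$. They therefore have the same minimizers. ∎

**LEMMA 7.** *Let $p\in\sigma\subseteq S$ with $\|p\|\le6$. The following are equivalent.*

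(a) *$V_\sigma$ meets $\mathcal M$.*

(b) *$V_\sigma$ meets $B_p$.*

(c) *$V_\sigma$ meets $D$.*

*Proof.* (a)⇒(b). Let $y\in V_\sigma\cap\mathcal M$. By Lemma 2, $\|y-p\|\le2h(y)\le2h(p)+2\varepsilon\|y-p\|$. Hence $\|y-p\|\le3h(p)\le r_p$.

(b)⇒(c). Let $y\in V_\sigma\cap B_p$. By (3.1), $\|y\|\le6+24\rho\le R$. Lemma 6 with $u=y'$ gives $\sigma\subseteq W_e(y')$ for some $e\in E$. Lemma 5 then supplies the point $z(0)\in V_\sigma\cap D$.

(c)⇒(a). Take $\tau$ and $z$ from Lemma 5, with $e_0=0$. By Lemma 1(i), Lemma 6 applies to $(u,\mu(u))$ for every $u\in D$. So

$$u\longmapsto z\bigl(e(u,\mu(u))\bigr)$$

is a continuous map from the closed ball $D$ to itself. By Brouwer's theorem it has a fixed point $u$. With $e=e(u,\mu(u))$,

$$W(\mu(u))=W_e(u)=W_e(z(e))=\tau\supseteq\sigma.$$

Thus $\mu(u)\in V_\sigma\cap\mathcal M$. ∎

**LEMMA 8.** *The algorithm outputs $K$, and every sample is a vertex of $K$.*

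*Proof.* Let $p\in\sigma$, and use the frame at $p$. By Lemma 7, $\sigma\in K$ if and only if $V_\sigma$ meets $B_p$. In that case $\sigma\subseteq S_p$ by Section 4, and $|\sigma|\le k+1\le d$ by Lemmas 7 and 4. So step 4 reports exactly the simplices of $K$. Finally, $W(p)=\{p\}$ by Lemma 2, so $\{p\}\in K$. ∎

## 9 Normal Approximation

Perturb each vertex of a simplex in proportion to its height above $T$. The resulting displacement of the Voronoi vertex measures the tilt of the simplex, and we know that this displacement is bounded.

**LEMMA 9.** *Let $\sigma\in K$ be central, and let $\vec n\perp T$ be a unit vector. Then $\sigma$ has a normal within angle $864\,\varepsilon/\eta$ of $\vec n$.*

*Proof.* By Lemma 7 we may take $\tau$ and $z$ from Lemma 5. By (4.1), every $z(e)$ is within distance 3 of every point of $\tau$. Hence $\|z(e)-z(0)\|<6$ and $\tau\subset B(0,12)$. By (2.3), $|\langle\vec n,q\rangle|\le72\varepsilon$ on $\tau$.

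Let $s=\eta/(72\varepsilon)$. Define $e\in E$ by $e_q=s\langle\vec n,q\rangle$ on $\tau$ and $e_q=0$ elsewhere. The quantity $\pi_q(z(e))+e_q-\pi_q(z(0))$ is the same for all $q\in\tau$. By (2.1), so is $\langle\vec n_\tau,q\rangle$, where

$$\vec n_\tau=\vec n-\tfrac2s\bigl(z(e)-z(0)\bigr).$$

Thus $\vec n_\tau$ is normal to $\tau$, and hence to $\sigma$. The second term lies in $T$ and has length less than $12/s=864\,\varepsilon/\eta$. This bounds the tangent of the angle between $\vec n_\tau$ and $\vec n$. ∎

## 10 Homeomorphism

We show that exactly one point of the complex lies over each point of $\mathcal M$. Since $K$ is not yet known to be embedded, we work with barycentric coordinates. Let $X$ be the compact set of all $\alpha\in[0,1]^S$ with $\sum_q\alpha_q=1$ whose support belongs to $K$. Put $\iota(\alpha)=\sum_q\alpha_qq$, so that $\iota(X)=|K|$.

**LEMMA 10.** *The map $\mu\circ\iota$ is defined on all of $X$. For $x\in\mathcal M$ and $\alpha\in X$, we have $\mu(\iota(\alpha))=x$ if and only if, in the frame at $x$,*

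$$\operatorname{supp}\alpha\subset B(0,6)\qquad\text{and}\qquad\sum_q\alpha_qq'=0. \tag{10.1}$$

*In that case $\|\iota(\alpha)\|\le18\varepsilon$ in this frame.*

*Proof.* Let $a=\iota(\alpha)$ and $\sigma=\operatorname{supp}\alpha$, and take $y\in V_\sigma\cap\mathcal M$. By Lemma 2, the ball $B(y,\sqrt3\,h(y))$ contains $\sigma$, and hence $a$. This ball misses the medial axis, so $\mu(a)$ is defined.

Suppose $\mu(a)=x$. Then $\|a-x\|\le\|a-y\|$, so $\|x-y\|\le2\sqrt3\,h(y)$. Since $h$ is $\varepsilon$-Lipschitz, $h(y)\le\frac87h(x)$. Every $q\in\sigma$ therefore satisfies $\|q-x\|\le3\sqrt3\,h(y)\le6h(x)$. Also $a-x$ is normal to $\mathcal M$ at $x$. This proves (10.1).

Conversely, assume (10.1). Then $a=\sum_q\alpha_qq''$, so $a\perp T$ and $\|a\|\le18\varepsilon$ by (2.3). Every nonzero $b\in\mathcal M$ satisfies

$$\|b-a\|^2-\|a\|^2=\|b\|^2-2\langle b'',a\rangle\ge(1-\varepsilon\|a\|)\|b\|^2>0.$$

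So $\mu(a)=0=x$. ∎

The last lemma is the classical lifting argument for weighted Delaunay triangulations (see [4]), carried out on the disk.

**LEMMA 11.** *In every frame, exactly one $\alpha\in X$ satisfies (10.1).*

*Proof.* For $u\in T$, put

$$g_q(u)=\pi_q(u)-\|u\|^2=\pi_q(0)-2\langle u,q'\rangle,\qquad F(u)=\min_{q\in S}g_q(u).$$

The minimum is attained exactly on $W(u)$. Let $v$ maximize $F$ on $D$. A sample $q\in W(0)$ has $w_q\le N(q)^2/4<3$ by (4.1) and (3.1). Hence

$$-3<F(0)\le F(v)\le\operatorname{dist}(v,S)^2-\|v\|^2<\tfrac94-\|v\|^2,$$

and $\|v\|<3$. The set $\tau=W(v)$ lies in $B(0,6)$ by (4.1). It belongs to $K$ by Lemma 7, and its projections are affinely independent by Lemma 5.

The origin lies in the convex hull of these projections. Otherwise some $\xi\in T$ has $\langle\xi,q'\rangle<0$ for all $q\in\tau$. Then $F(v+t\xi)>F(v)$ for small $t>0$, contrary to the choice of $v$. So there is exactly one solution $\alpha\in X$ of (10.1) whose support is contained in $\tau$.

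Now let $\beta\in X$ be any solution, with support $\sigma$. By Lemma 7 there is a point $u\in V_\sigma\cap D$. Since $\sum_q\beta_qq'=0$, the function $\sum_q\beta_qg_q$ is constant on $T$. Therefore

$$F(u)=\sum_q\beta_qg_q(u)=\sum_q\beta_qg_q(v)\ge F(v)\ge F(u).$$

Equality forces $\sigma\subseteq W(v)=\tau$, so $\beta=\alpha$. ∎

*Proof of Theorem 1.1.* By Lemmas 10 and 11, $\mu\circ\iota:X\to\mathcal M$ is a continuous bijection. Since $X$ is compact, it is a homeomorphism. In particular $\iota$ is injective, so $K$ is embedded and $\mu:|K|\to\mathcal M$ is a homeomorphism. With Lemma 8, this proves (i).

In the original units, the bound in Lemma 10 reads $\|a-\mu(a)\|\le18\varepsilon h(\mu(a))$, which is (ii). The same lemma shows that a simplex containing $a$ is central in the frame at $\mu(a)$. So Lemma 9 gives (iii), with $C=864/\eta$. Part (iv) follows from Lemma 8 and the running time analysis in Section 3. ∎

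## 11 Variants

**Known Dimension.** The constants of Section 2 give $\varepsilon_0=\omega^2(2\rho)^{-O(d^3)}$. Lemma 4 uses only clusters with exactly $k+2$ points. If $k$ is known, the other clusters can be discarded, and we may take $\Delta=m^{k+1}$ and $c=(4\Delta+1)^{-(k+2)}$. The same proof then gives $\varepsilon_0=\omega^2(2\rho)^{-O(dk^2)}$. For comparison, the threshold obtained from Lemmas 11 and 13 of [14] has a factor of order $2^k$ in its exponent.

**Other Sizing Functions.** The proof uses only that $h$ is positive, $\varepsilon$-Lipschitz and at most $\varepsilon f$, so that $f(0)\ge1/\varepsilon$ in every frame. For $\varepsilon\le\varepsilon_0$, the theorem therefore holds for any such $h$ and any $S\subset\mathcal M$ with $\operatorname{dist}(x,S)\le h(x)$ on $\mathcal M$ and $N(p)\ge h(p)/\rho$ on $S$. This includes uniform samples, for which $h$ is constant. A similar extension is indicated in [14, Section 13].
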